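\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Checks for quantile regression with an arbitrary statistic of the residual signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to check a parametric quantile regression under heteroscedasticity of unknown form. We show that the wild bootstrap gives an asymptotically exact test for every statistic computed from the covariates and the residual signs, with an error bound that does not depend on the statistic. No bandwidth condition or limit law is needed. One resulting test detects local alternatives at the parametric rate, and loses only an unavoidable logarithmic factor when the number of covariates grows. Up to logarithms, the worst-case error of the bootstrap distribution is $n^{-1/4}$. A simple variant attains $n^{-1/3}$, which no method can improve.
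\end{abstract}

\section{Introduction}

Since Koenker and Bassett (1978), regression quantiles have been a standard way to describe how a distribution moves with covariates. Much of their appeal is that only one quantile is modeled, while the scale and shape of the errors may vary freely. The same freedom makes the model hard to check, because the null hypothesis contains an unknown error density for each value of the covariates.

Most lack-of-fit tests look for a pattern in the residual signs. Zheng (1998) smooths them with a kernel. Horowitz and Spokoiny (2002) maximize over bandwidths, and Ai, Chen and Wu (2026) over sieve dimensions. He and Zhu (2003), Escanciano and Goh (2014) and Conde-Amboage et al.\ (2015) use empirical processes of the signs, which reach the parametric rate for a fixed number of covariates. Maistre, Lavergne and Patilea (2017, hereafter MLP) smooth on a single covariate, with a bandwidth such that $h\to0$ and $n^ah^2\to\infty$ for some $a<1$. They show that their statistic is asymptotically normal, that the wild bootstrap of Feng, He and Hu (2011) reproduces this limit, and that alternatives of size $r_n$ are detected if $nr_n^2h^{1/2}\to\infty$.

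Each of these works justifies critical values for a particular form of statistic. More general bootstrap theorems still impose structure, such as stability (Austern and Syrgkanis, 2020) or a maximum of $U$-statistics (Cai and Hu, 2026). To tune the statistic freely on the data, Guo and Shah (2023) and Li (2025) split the sample. Closest in aim to this paper are the resampling schemes of Shah and B\"uhlmann (2018), Barber and Janson (2022) and Xie and Huang (2025), which accept any statistic. That property relies on a specified likelihood, which a quantile regression does not provide.

In this paper, we strengthen the results of MLP in three ways. First, the wild bootstrap test has the right asymptotic level for \emph{every} function of the residual signs and the covariates. For linear models the procedure is unchanged, and nonlinear models are linearized once. Second, the detection condition $nr_n^2h^{1/2}\to\infty$ is replaced by $nr_n^2\to\infty$. When the deviation involves a few unknown covariates among $q$, possibly far more than $n$, the condition is $nr_n^2/\log q\to\infty$. Third, we determine, up to logarithms, the accuracy of the wild bootstrap and the best accuracy that any method can have. We also show that the joint law of the signs cannot be estimated in total variation. The proofs rest instead on an inequality for the influence of single observations on a function of the signs.

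Section 2 describes the tests and states the results. Section 3 contains the proofs.

\section{Lack-of-Fit Tests from Residual Signs}

\subsection{Principle and Test}

Let $Y$ be a real response, $Z\in\R^q$ a vector of covariates, and $\tau\in(0,1)$. From observations $(Y_i,Z_i)$, $1\le i\le n$, we test
\[
H_0:\quad Y=g(Z;\beta_0)+\eps,\qquad \Pp(\eps\le0\mid Z)=\tau,
\]
for some $\beta_0$ in a convex subset of $\R^p$. Let $\rho_\tau(u)=u(\tau-\I\{u<0\})$. Given vectors $x_1,\dots,x_n$ that span $\R^p$, and $y\in\R^n$, let $b(y)$ be the minimizer of
\[
\Gamma_y(c)=\sum_{i=1}^n\rho_\tau(y_i-x_i'c),
\]
the lexicographically smallest one if there are several. Put
\[
s(y)=\big(\sign(y_i-x_i'b(y))\big)_{i\le n}\in\{-1,0,1\}^n .
\]
This vector is unchanged if $y$ is multiplied by a positive number or shifted by $(x_i'c)_{i\le n}$.

For a linear model $g(z;\beta)=x(z)'\beta$, take $x_i=x(Z_i)$ and $\tilde Y_i=Y_i$. For a nonlinear model, compute an estimator $\bar\beta$ from $\lceil n/\log n\rceil$ further observations, a vanishing fraction of the data. Then take $x_i=\dot g(Z_i;\bar\beta)$ and $\tilde Y_i=Y_i-g(Z_i;\bar\beta)$, where $\dot g=\partial g/\partial\beta$. In both cases define
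\[
\hat\eps_i=\tilde Y_i-x_i'b(\tilde Y),\qquad \hat s=s(\tilde Y),\qquad U_i=\I\{\hat s_i\le0\}-\tau .
\]

Let $\mathcal Z$ collect the $Z_i$ and $\bar\beta$. A \emph{statistic} is any map $S:\{-1,0,1\}^n\to\R$, which may depend measurably on $\mathcal Z$. With $Z=(W,X')'$, the statistic of MLP is a standardized version of
\begin{equation}\label{mlp}
\sum_{i\ne j}U_iU_j\,K\{(W_i-W_j)/h\}\,\psi(X_i-X_j).
\end{equation}
The accuracy of a classifier trained to predict $U_i$ from $Z_i$ is another example. A statistic may not use the magnitudes of the residuals.

The wild bootstrap draws independent weights $w_i$, equal to $2(1-\tau)$ with probability $1-\tau$ and to $-2\tau$ with probability $\tau$. It sets $\eps_i^*=w_i|\hat\eps_i|$ and $s^*=s(\eps^*)$. Write $\Pp^*$ for probability given the data. The test rejects $H_0$ when $\pi^*\le\alpha$, where
\[
\pi^*=\Pp^*\{S(s^*)>S(\hat s)\}+\vartheta\,\Pp^*\{S(s^*)=S(\hat s)\}
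\]
and $\vartheta$ is an independent uniform variable on $[0,1]$ that breaks ties.

Our benchmark knows the law of the errors. Let $P^0$ be the law of $s(\eps)$ given $\mathcal Z$, and define $\pi^0$ like $\pi^*$, with $P^0$ in place of the bootstrap law. Then
\[
|\pi^*-\pi^0|\le\Delta(S):=\sup_{u\in\R}\big|\Pp^*\{S(s^*)\le u\}-P^0(S\le u)\big| .
\]

\subsection{Behavior Under the Null Hypothesis}

All the situations we consider have the form
\begin{equation}\label{work}
\tilde Y_i=x_i'b_0+m_i+\eps_i ,
\end{equation}
where $b_0$ and the $m_i$ are functions of $\mathcal Z$. For a correct linear model $m=0$, and $\pi^0$ is then exactly uniform. Fix a constant $C_0\ge1$.

\begin{assumption}\label{A1}
Given $\mathcal Z$, the $\eps_i$ are independent, with distribution functions $F_i$ and densities $f_i$. They satisfy $F_i(0)=\tau$, $f_i(u)\le C_0$ and $|f_i(u)-f_i(0)|\le C_0|u|$ for all $u$.
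\end{assumption}

\begin{assumption}\label{A2}
For each unit vector $v$, $n^{-1}\sum_i(x_i'v)^2\le C_0$ and $n^{-1}\sum_if_i(0)(x_i'v)^2\ge1/C_0$.
\end{assumption}

The $n$ densities may be unrelated to one another, and some may vanish at zero. Let $M=\max_i\|x_i\|$, $\|m\|_n^2=n^{-1}\sum_im_i^2$, and
\[
\lambda=M\big(\sqrt{p\log n/n}+\|m\|_n\big)+\max_i|m_i| .
\]

\begin{theorem}\label{T1}
Let $n\ge8$ and let Assumptions \ref{A1} and \ref{A2} hold in (\ref{work}). There is a constant $C$, depending only on $\tau$ and $C_0$, such that for every statistic $S$
\[
\E[\Delta(S)\mid\mathcal Z]\le C\,p^{3/2}\lambda^{1/2}\log^2n .
\]
If $m=0$, then $\sup_{\alpha}|\Pp(\pi^*\le\alpha\mid\mathcal Z)-\alpha|\le2\,\E^{1/2}[\Delta(S)\mid\mathcal Z]$.
\end{theorem}

The bound involves neither $S$ nor $q$. For a correct linear model with bounded $p$ and $M$, it is of order $n^{-1/4}\log^{9/4}n$. If $M=O(\sqrt p)$, it vanishes when $p^8\log^9n=o(n)$, a range that we do not claim to be sharp. We next turn to random covariates and general $g$.

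\begin{assumption}\label{A3}
(a) The $(Z_i,\eps_i)$ are i.i.d., with conditional error density $f(\cdot\mid z)$. Their law and $q$ may vary with $n$, while $p$ is fixed.

(b) For all parameter values, $\|\dot g(z;\beta)\|\le A(z)$ and $\|\dot g(z;\beta_1)-\dot g(z;\beta_2)\|\le B(z)\|\beta_1-\beta_2\|$, where $\E[A^4(Z)+B^2(Z)]\le C_0$. The eigenvalues of $\E[f(0\mid Z)\dot g(Z;\beta_0)\dot g(Z;\beta_0)']$ are at least $1/C_0$.

(c) The estimator $\bar\beta$ is independent of the $n$ observations, and $\bar\beta-\beta_0=O_\Pp(\sqrt{\log n/n}+r_n)$. Here $r_n=0$ under $H_0$, and $r_n$ is as in Section \ref{secalt} otherwise.
\end{assumption}

Part (c) is not needed for linear models. Assumptions \ref{A1} and \ref{A3} follow from those of MLP, who obtain the rate $n_0^{-1/2}+r_n^2$ for the usual estimator based on $n_0$ observations.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A3} and $H_0$, for every sequence of statistics $S_n$, we have $\Delta(S_n)\to0$ in probability and $\sup_\alpha|\Pp(\pi^*\le\alpha)-\alpha|\to0$.
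\end{theorem}

In particular, the bandwidth in (\ref{mlp}) may be fixed, vanish at any speed, or be selected from the signs, provided the selection is repeated on each bootstrap sample. No continuous covariate is required. For nonlinear $g$ the result concerns the linearized fit. We make no claim about a bootstrap that refits $g$ itself.

\subsection{Behavior Under Local Alternatives}\label{secalt}

As in MLP, let $0<r_n\to0$ and consider
\[
H_{1n}:\quad Y=g(Z;\beta_0)+r_n\delta(Z)+\eps,\qquad \Pp(\eps\le0\mid Z)=\tau,
\]
where $\E\delta^4(Z)\le C_0$ and $\E[f(0\mid Z)\delta(Z)\dot g(Z;\beta_0)]=0$.

Since the level no longer constrains the statistic, we can scan many kernels at once. Let $\psi_1,\psi_2,\dots$ be a finite list of continuous positive semidefinite kernels on $\R^q$ with $\psi_k(z,z)\le1$. The list may depend on $n$ and have any length. Define
\[
Q_k^2(u)=\frac1n\sum_{i,j}u_iu_j\psi_k(Z_i,Z_j),\qquad
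\bar T_n=\max_k\frac{Q_k(U)}{\sqrt{\log(k+1)}},
\]
\[
\mathcal I_k=\E\big[f(0\mid Z_1)\delta(Z_1)f(0\mid Z_2)\delta(Z_2)\psi_k(Z_1,Z_2)\big].
\]

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A3} and $H_{1n}$ hold.

(i) If $r_n=O(n^{-a})$ for some $a>1/4$, then $\pi^*-\pi^0\to0$ in probability for every sequence of statistics.

(ii) The test based on $\bar T_n$ is consistent if there are indices $k_n$ with $\liminf\mathcal I_{k_n}>0$ and $nr_n^2/\log(k_n+1)\to\infty$.
\end{theorem}

By (i), the bootstrap reproduces the benchmark $p$-value under local alternatives too. For (ii), take $\psi_1(z,\tilde z)=\exp(-\|z-\tilde z\|^2)$, and fix $\delta$ and the law of $(Z,\eps)$. This kernel has a positive Fourier transform, so $\mathcal I_1>0$ unless $f(0\mid Z)\delta(Z)=0$ a.s., a case that the argument of MLP also excludes. Hence $nr_n^2\to\infty$ suffices.

For fixed $q$ this rate is shared by the empirical process tests cited above, but (ii) also allows $q$ to grow. Continue the list with the Gaussian kernels on subsets of coordinates, ordered by size. A subset $J$ of fixed size has $\log(k+1)=O(\log q)$. Suppose that $(Z_J,f(0\mid Z)\delta(Z))$ has a fixed law with $\E[f(0\mid Z)\delta(Z)\mid Z_J]\not\equiv0$. Then the test is consistent, without knowing $J$, if
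\[
nr_n^2/\log q\to\infty .
\]

The usual second moment argument shows that $\log q$ is needed. Take $\tau=1/2$, $g=\beta$, $Z$ uniform on $\{-1,1\}^q$, independent standard normal errors, and $\delta(Z)$ equal to a coordinate of $Z$ chosen at random. The likelihood ratio has second moment at most $e^{nr_n^2}/q+\cosh^n(r_n^2)$ under $H_0$. This tends to one if $q\to\infty$, $\log q=o(\sqrt n)$ and $nr_n^2\le\frac12\log q$, and then no test has nontrivial power.

\subsection{Accuracy of Bootstrap Critical Values}

The wild bootstrap learns the values $f_i(0)$ from only about $\sqrt n$ small residuals. A \emph{windowed bootstrap}, which borrows the density weights of Powell (1991), uses more of them. Choose $\omega>0$.
\begin{enumerate}
\item Draw independent $V_i$, uniform on $[-\tau,1-\tau]$.
\item Set $\eps_i^*=V_i$ if $0<\rho_\tau(\hat\eps_i)\le\omega$, and $\eps_i^*=\sign(V_i)$ otherwise.
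\item Compute $s^*=s(\eps^*)$ and $\pi^*$ as before.
\end{enumerate}

\begin{theorem}\label{T4}
Under the conditions of Theorem \ref{T1}, there is a constant $C$, depending only on $\tau$ and $C_0$, such that for $C\lambda\le\omega\le1/C$ and every $S$ the windowed bootstrap satisfies
\[
\E[\Delta(S)\mid\mathcal Z]\le C\epsilon_n,\qquad
\epsilon_n=p\Big(\sqrt p\,\omega+\frac{M}{\sqrt{n\omega}}\Big)\log^2n .
\]
If $m=0$, then $\sup_\alpha|\Pp(\pi^*\le\alpha\mid\mathcal Z)-\alpha|\le C\epsilon_n\log n$.
\end{theorem}

For bounded $p$ and $M$, the choice $\omega=n^{-1/3}$ gives $\epsilon_n=O(n^{-1/3}\log^2n)$, whatever the number of covariates. The exponents $1/4$ and $1/3$ in our bounds on $\Delta(S)$ are both exact.

\begin{theorem}\label{T5}
Let $\tau=1/2$, $p=1$, $x_i=1$, $m=0$, and let $n$ be odd and large. Let $\mathcal F$ be the set of error laws satisfying Assumptions \ref{A1} and \ref{A2} with $C_0=2$. There is an absolute constant $c_0>0$ with the following properties.

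(i) For some law in $\mathcal F$ and some $S$, the wild bootstrap has $\E\Delta(S)\ge c_0n^{-1/4}$.

(ii) For some $S$, every estimator of $P^0(S\le0)$ has worst-case mean absolute error over $\mathcal F$ at least $c_0n^{-1/3}$.

(iii) Every estimator of $P^0$ has worst-case expected total variation error over $\mathcal F$ at least $c_0$.
\end{theorem}

For a single sample quantile, the rate $n^{-1/4}$ and the gain from smoothing are classical, see Singh (1981) and Hall, DiCiccio and Romano (1989). Here they hold uniformly over all statistics, although by (iii) the law of the signs as a whole cannot be learned.

\section*{References}
{\small\parindent0pt\parskip3pt

Ai, C., X. Chen and Z. Wu (2026). Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors. arXiv:2612.48573.

Austern, M. and V. Syrgkanis (2020). Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.

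Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 335--402.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, L. and Q. Hu (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Conde-Amboage, M., C. S\'anchez-Sellero and W. Gonz\'alez-Manteiga (2015). A lack-of-fit test for quantile regression models with high-dimensional covariates. \emph{Comput. Statist. Data Anal.} 88, 128--138.

Escanciano, J. C. and S. C. Goh (2014). Specification analysis of linear quantile models. \emph{J. Econometrics} 178, 495--507.

Feng, X., X. He and J. Hu (2011). Wild bootstrap for quantile regression. \emph{Biometrika} 98, 995--999.

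Guo, F. R. and R. D. Shah (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

Hall, P., T. J. DiCiccio and J. P. Romano (1989). On smoothing and the bootstrap. \emph{Ann. Statist.} 17, 692--704.

He, X. and L.-X. Zhu (2003). A lack-of-fit test for quantile regression. \emph{J. Amer. Statist. Assoc.} 98, 1013--1022.

Horowitz, J. L. and V. G. Spokoiny (2002). An adaptive, rate-optimal test of linearity for median regression models. \emph{J. Amer. Statist. Assoc.} 97, 822--835.

Kahn, J., G. Kalai and N. Linial (1988). The influence of variables on Boolean functions. \emph{Proc. 29th FOCS}, 68--80.

Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Li, Y. (2025). Data-driven tuning in kernel specification tests: selection asymptotics, validity, and power. arXiv:2505.01161.

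Maistre, S., P. Lavergne and V. Patilea (2017). Powerful nonparametric checks for quantile regression. \emph{J. Statist. Plann. Inference} 180, 13--29. We refer to the version arXiv:1404.0216.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.

Shah, R. D. and P. B\"uhlmann (2018). Goodness-of-fit tests for high dimensional linear models. \emph{J. R. Stat. Soc. B} 80, 113--135.

Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \emph{Ann. Statist.} 9, 1187--1195.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Xie, J. and D. Huang (2025). A generalized framework for approximate co-sufficient sampling. arXiv:2506.12334.

Zheng, J. X. (1998). A consistent nonparametric test of parametric regression models under conditional quantile restrictions. \emph{Econometric Theory} 14, 123--138.

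}

\section{Proofs}

We use three classical inequalities. Let $V$ be a function of independent variables. The Efron--Stein inequality states that $\operatorname{Var}V\le\sum_i\E(V-V^{(i)})^2$ whenever $V^{(i)}$ does not depend on the $i$th variable. The bounded differences inequality states that $\Pp(V-\E V\ge u)\le\exp(-2u^2/\sum_ik_i^2)$ if changing the $i$th variable moves $V$ by at most $k_i$. See Boucheron et al.\ (2013, Theorems 3.1 and 6.2). Finally, if the $\xi_i$ are independent, centered and bounded by $1/\kappa$, then for real $L\ge2$ and any coefficients $v_J$
\begin{equation}\label{bon}
\E^{2/L}\Big|\sum_Jv_J\prod_{i\in J}\xi_i\Big|^L\le\sum_J(L/\kappa^2)^{|J|}v_J^2 .
\end{equation}
For symmetric variables $\pm1/\kappa$ this follows from the inequality of Bonami (1970). The general case reduces to that one, because the integrand is convex in each $\xi_i$. The use of such inequalities to study influences goes back to Kahn, Kalai and Linial (1988).

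Except in Sections \ref{pT2} and \ref{pT3}, we condition on $\mathcal Z$. The letter $C$, and the constants in $O(\cdot)$, depend only on $\tau$ and $C_0$. We write $\mu\Phi$ for $\int\Phi\,d\mu$.

\subsection{Proof of Theorem \ref{T1}}\label{pT1}

We may assume that $\lambda$ is below a small constant depending on $\tau$ and $C_0$, since otherwise the first bound is trivial. Put
\[
\kappa=\tfrac12\min(\tau,1-\tau),\qquad L=p\log n,\qquad D=L/\kappa^2,
\]
\[
R_0=50\,C_0^{3/2}\sqrt{L/n},\qquad t_i=R_0\|x_i\|,\qquad t=R_0M .
\]
The assumptions give $M\ge1/C_0$ and $\sum_i\|x_i\|^2\le C_0np$. Hence
\[
t\le C\lambda,\qquad \sum_it_i^2\le CpL,\qquad pM^2/n\le\lambda^2,\qquad 1/n\le C\lambda^2 .
\]

Call a set $N$ of $p$ indices a \emph{basis} if the $x_i$, $i\in N$, are linearly independent, and let $b_N$ solve $x_i'b_N=y_i$, $i\in N$. Let $s(y,c)=(\sign(y_i-x_i'c))_i$, and let $\mathcal S$ be the range of $y\mapsto s(y)$. Write $\hat b=b(\eps+m)$ and $\hat c_i=x_i'\hat b-m_i$, so that $\hat\eps_i=\eps_i-\hat c_i$. Let $\hat N=\{i:\hat s_i=0\}$, and let $\mathcal G$ be the $\sigma$-field generated by $(\hat b,\hat s)$. The first lemma is a form of the optimality conditions of Koenker and Bassett (1978).

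\begin{lemma}\label{L1}
(a) $b(y)=c$ if and only if $s(y,c)\in\mathcal S$.

(b) $b(y)=b_N$ for some basis $N$.

(c) Almost surely $\hat N$ is a basis. Given $\mathcal G$, the $\eps_i$, $i\notin\hat N$, are independent, and $\eps_i$ has law $F_i$ conditioned on the half-line $\{u:\sign(u-\hat c_i)=\hat s_i\}$.
\end{lemma}

\begin{proof}
The function $\Gamma_y$ is convex and piecewise linear. So $c=b(y)$ if and only if its directional derivatives at $c$ are all nonnegative, and are positive in lexicographically negative directions. These derivatives depend only on $s(y,c)$, which proves (a).

Suppose $v\ne0$ is orthogonal to every $x_i$ with $s_i(y)=0$. The derivatives at $b(y)$ along $v$ and $-v$ are then opposite, hence both zero. One of these directions is lexicographically negative, a contradiction. This proves (b).

Take $y=\eps+m$. It has a density, so almost surely $y_i\ne x_i'b_N$ for each basis $N$ and each $i\notin N$. Thus $\hat N$ is a basis. Fix $s\in\mathcal S$ whose zero set is a basis $N$. By (a), the event $\hat s=s$ is $\bigcap_{i\notin N}\{\sign(y_i-x_i'b_N)=s_i\}$, and on it $\hat b=b_N$ is a one-to-one function of $y_N$. Given $y_N$ this is a product event, which proves (c).
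\end{proof}

For a product law $\mu=\otimes_i\mu_i$ on $\R^n$, let
\[
\Lambda_\mu(c)=\E_\mu[\Gamma_y(c)-\Gamma_y(0)]=\sum_i\int_0^{x_i'c}\{\mu_i(-\infty,u]-\tau\}\,du .
\]

\begin{lemma}\label{L2}
If $\Lambda_\mu(c)>R\sqrt{C_0np}\,(4+\sqrt{2z})$ for all $\|c\|=R$, then $\mu(\|b\|>R)\le e^{-z}$.
\end{lemma}

\begin{proof}
Let $V=\sup_{\|c\|\le R}|\Gamma_y(c)-\Gamma_y(0)-\Lambda_\mu(c)|$. As $\rho_\tau$ is 1-Lipschitz, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\E V\le4R(\sum_i\|x_i\|^2)^{1/2}$. Changing $y_i$ moves $V$ by at most $2R\|x_i\|$. Hence $V\le R\sqrt{C_0np}(4+\sqrt{2z})$ with probability at least $1-e^{-z}$. On this event $\Gamma_y>\Gamma_y(0)$ on the sphere of radius $R$, and by convexity all minimizers lie inside it.
\end{proof}

Call $\mu$ \emph{localized} if $\Lambda_\mu(c)>6R_0\sqrt{C_0nL}$ for all $\|c\|=R_0$. Lemma \ref{L2} then gives
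\[
\eta(\mu):=\mu(\|b\|>R_0)\le n^{-2}.
\]
Suppose that zero is a $\tau$th quantile of each $\mu_i$, and that all but at most $p$ of the $\mu_i$ have on $[-t_i,t_i]$ a density at least $f_i(0)/2-1/(8C_0^2)$. Then $\mu$ is localized, because for $\|c\|=R_0$
\begin{equation}\label{loc}
\Lambda_\mu(c)\ge\frac{R_0^2}2\Big(\frac n{2C_0}-\frac n{8C_0}-\frac{pC_0M^2}2\Big)\ge\frac{nR_0^2}{8C_0}=6.25\,R_0\sqrt{C_0nL}.
\end{equation}
Let $R_1=R_0+8C_0^{5/2}\|m\|_n$, so that $MR_1\le C\lambda$. Since $|F_i(u-m_i)-F_i(u)|\le C_0|m_i|$, the same computation shows that the law of $\eps+m$ satisfies
\begin{equation}\label{locm}
\Lambda(c)\ge\frac{nR^2}{8C_0}-C_0^{3/2}nR\|m\|_n\qquad\text{for }\|c\|=R\le R_1 .
\end{equation}
By Lemma \ref{L2}, the event $\mathcal E=\{\|\hat b\|\le R_1\}\in\mathcal G$ has probability at least $1-n^{-2}$. On it,
\[
\max_i|\hat c_i|\le\lambda_1:=MR_1+\max_i|m_i|\le C\lambda .
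\]

Now fix $\phi:\{-1,0,1\}^n\to[0,1]$, and put
\[
\chi(y)=\I\{\|b(y)\|\le R_0\},\qquad \Phi(y)=\chi(y)\,\phi(s(y)).
\]
By Lemma \ref{L1}(a), $\Phi$ is constant in $y_i$ on $(t_i,\infty)$ and on $(-\infty,-t_i)$. Call $\mu_i$ \emph{balanced} if it gives mass at least $\kappa$ to each of these half-lines. The next lemma is the main step. It bounds the effect of fixing some observations, whatever the function $\phi$.

\begin{lemma}\label{L3}
Let $\mu$ be a product law with $\mu_i$ balanced for $i\in I$. Let $y_i^0$, $i\in I$, be numbers such that $\mu(x_i'b=y_i^0)=0$. For $J\subset I$, let $\mu^{[J]}$ be obtained by replacing $\mu_i$ with the unit mass at $y_i^0$ for $i\in J$. There are numbers $\gamma_J\ge0$ such that
\[
\sum_{J\subset I}D^{-|J|}\gamma_J^2\le4e^3,\qquad
|\mu^{[J]}\Phi-\mu\Phi|\le\eta(\mu)+\sum_{\emptyset\ne J_1\subset J}\gamma_{J_1}\quad\text{for all }J\subset I .
\]
\end{lemma}

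\begin{proof}
For $\|c\|\le R_0$ and $i\in I$, let $\varsigma_i(c)=1$ if $y_i^0>x_i'c$, and $\varsigma_i(c)=-1$ otherwise. Define
\[
\xi_i(c)=\frac{\I\{\sign(y_i-x_i'c)=\varsigma_i(c)\}}{\mu_i\{u:\sign(u-x_i'c)=\varsigma_i(c)\}}-1 .
\]
For fixed $c$ these variables are independent, centered and bounded by $1/\kappa$. Put $\hat\Phi(J)=\E_\mu[\Phi\prod_{i\in J}\xi_i(b)]$, define $\hat\chi(J)$ in the same way, and let $\gamma_J=|\hat\Phi(J)|+|\hat\chi(J)|$.

\emph{i) Change of measure.} Let $O_J=\{y:s_i(y)\ne0\text{ for all }i\in J\}$. We claim that
\begin{equation}\label{com}
\mu^{[J]}(\Phi\,\I_{O_J})=\E_\mu\Big[\Phi\prod_{i\in J}\{1+\xi_i(b)\}\Big]=\sum_{J_1\subset J}\hat\Phi(J_1).
\end{equation}
Condition on the $y_i$, $i\notin J$, and fix $\varsigma\in\{-1,1\}^J$. There is at most one $c$ for which the signs of $y_i-x_i'c$, $i\notin J$, completed by $\varsigma$, form an element of $\mathcal S$. Indeed, any such $c$ equals $b(y)$ once the $\varsigma_iy_i$, $i\in J$, are large enough. Denote it by $c_\varsigma$, and retain only the $\varsigma$ for which it exists and has norm at most $R_0$.

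By Lemma \ref{L1}(a), $\chi\I_{O_J}=1$ if and only if, for some retained $\varsigma$, $\sign(y_i-x_i'c_\varsigma)=\varsigma_i$ for all $i\in J$. These events are disjoint. On each of them $b=c_\varsigma$ and $\Phi$ takes a constant value $\phi_\varsigma$. Each has conditional $\mu$-probability at least $\kappa^{|J|}$, so the hypothesis on $y^0$ implies that almost surely $x_i'c_\varsigma\ne y_i^0$ for all $i\in J$. The product in (\ref{com}) vanishes outside $O_J$. Conditionally, the first two members of (\ref{com}) therefore both equal
\[
\sum_\varsigma\phi_\varsigma\,\I\{\varsigma_i(c_\varsigma)=\varsigma_i\text{ for all }i\in J\}.
\]
This proves the claim. Applying it with $\phi\equiv1$ gives
\[
0\le\mu^{[J]}(\Phi\,\I_{O_J^c})\le1-\mu^{[J]}(\chi\,\I_{O_J})=\eta(\mu)-\sum_{\emptyset\ne J_1\subset J}\hat\chi(J_1).
\]
Together with (\ref{com}) and $\hat\Phi(\emptyset)=\mu\Phi$, this yields the second inequality of the lemma.

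\emph{ii) Size of the coefficients.} Let $G(c)=\sum_{J\subset I}v_J\prod_{i\in J}\xi_i(c)$ and $\|v\|_D^2=\sum_JD^{|J|}v_J^2$. Fix a basis $N$ and condition on $y_N$, with $\|b_N\|\le R_0$. Then $\xi_i(b_N)=-1$ for $i\in N\cap I$, while the other $\xi_i(b_N)$ are independent and centered. Thus $G(b_N)$ is a polynomial in the latter, with coefficients
\[
\tilde v_J=\sum_{J_1\subset N\cap I}(-1)^{|J_1|}v_{J\cup J_1},\qquad J\subset I\setminus N .
\]
By the Cauchy--Schwarz inequality, $\|\tilde v\|_D^2\le(1+1/D)^p\|v\|_D^2\le e\|v\|_D^2$. There are at most $n^p=e^L$ bases, so Lemma \ref{L1}(b) and (\ref{bon}) give
\[
\E_\mu\big[\chi|G(b)|^L\big]\le\sum_N\E_\mu\big[\I\{\|b_N\|\le R_0\}|G(b_N)|^L\big]\le\big(e^{3/2}\|v\|_D\big)^L .
\]
Hence $\sum_Jv_J\hat\Phi(J)\le\E_\mu[\chi|G(b)|]\le e^{3/2}\|v\|_D$. The choice $v_J=D^{-|J|}\hat\Phi(J)$ yields $\sum_JD^{-|J|}\hat\Phi(J)^2\le e^3$. The same holds for $\hat\chi$.
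\end{proof}

Let $\Phi_i(u)$ be the integral of $\Phi$ under $\mu$ with $y_i$ fixed at $u$. Define the influence of observation $i$ by
\[
\Inf_i(\mu)=\operatorname*{ess\,sup}_u|\Phi_i(u)-\mu\Phi|,
\]
with respect to Lebesgue measure. The condition on $y_i^0$ in Lemma \ref{L3} excludes only countably many values. Applying the lemma to singletons, and taking the supremum over $y^0$, we get
\begin{equation}\label{inf}
\sum_{i:\ \mu_i\text{ balanced}}\Inf_i^2(\mu)\le2n\,\eta(\mu)^2+CL .
\end{equation}
The next two lemmas use (\ref{inf}) to control the bias and the variance of the bootstrap.

\begin{lemma}\label{L4}
Let $\mu$ and $\tilde\mu$ be localized product laws that agree outside $I$. For $i\in I$, let $\mu_i$ and $\tilde\mu_i$ be balanced and have densities on $[-t_i,t_i]$, and put
\[
d_i=|\mu_i-\tilde\mu_i|([-t_i,t_i])+|(\mu_i-\tilde\mu_i)(t_i,\infty)|+|(\mu_i-\tilde\mu_i)(-\infty,-t_i)| .
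\]
Then $|\mu\Phi-\tilde\mu\Phi|\le C(L\sum_{i\in I}d_i^2)^{1/2}$.
\end{lemma}

\begin{proof}
For $v\in[0,1]$, the law $\mu^v=\otimes_i\{(1-v)\mu_i+v\tilde\mu_i\}$ is localized, since $\Lambda_{\mu^v}$ is affine in $v$. Its factors in $I$ are balanced. With $\Phi_i$ computed under $\mu^v$,
\[
\Big|\frac{d}{dv}\mu^v\Phi\Big|=\Big|\sum_{i\in I}\int(\Phi_i-\mu^v\Phi)\,d(\tilde\mu_i-\mu_i)\Big|\le\sum_{i\in I}d_i\Inf_i(\mu^v),
\]
because $\Phi_i$ is constant on each side of $[-t_i,t_i]$. Apply the Cauchy--Schwarz inequality and (\ref{inf}).
\end{proof}

Note that $d_i\le4t_iu$ if both laws give mass $\tau$ to $(-\infty,0)$ and their densities differ by at most $u$ on $[-t_i,t_i]$.

For $a\in[0,\infty)^n$, let $\mu_a$ be the law of $(w_ia_i)_i$, and let $\Psi(a)=\mu_a\Phi$.

\begin{lemma}\label{L5}
Let the $a_i\ge0$ be independent, and independent of $w$. Suppose that each is either identically zero or has a density bounded by $C_0/\kappa$, and that the unconditional law of $(w_ia_i)_i$ is localized. Then $\operatorname{Var}\Psi(a)\le CL\lambda$.
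\end{lemma}

\begin{proof}
Consider only the nonconstant $a_i$. Call $a_i$ large if $a_i>t_i/(4\kappa)$, which implies $|w_ia_i|>t_i$. This fails with probability at most $C\lambda\le1/2$. Given the other coordinates, $\Psi$ takes the same value $\Psi^{(i)}$ for all large $a_i$. Let $\iota_i=\operatorname*{ess\,sup}_u|\Phi_i(u)-\Psi^{(i)}|$, with $\Phi_i$ computed under $\mu_a$. It does not depend on $a_i$. Since $a_i$ has a density,
\[
\E(\Psi-\Psi^{(i)})^2\le C\lambda\,\E\iota_i^2\le2C\lambda\,\E\big[\iota_i^2\,\I\{a_i\text{ large}\}\big].
\]
When $a_i$ is large, the $i$th factor of $\mu_a$ is balanced and $\iota_i=\Inf_i(\mu_a)$. Sum over $i$, and use the Efron--Stein inequality, (\ref{inf}), and $\E\eta(\mu_a)^2\le\E\eta(\mu_a)\le n^{-2}$.
\end{proof}

We now prove that
\begin{equation}\label{single}
\E\big|\E^*\phi(s^*)-P^0\phi\big|\le CL\sqrt{p\lambda}.
\end{equation}
For real $c$ and $\varsigma=\pm1$, let $\nu_i(c,\varsigma)$ be the law of $w_i|\eps_i-c|$ given $\sign(\eps_i-c)=\varsigma$. It gives mass $\tau$ to $(-\infty,0)$, and its density at $u$ is
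\begin{equation}\label{dens}
\frac{f_i(c+\varsigma\tilde u)}{2\,\Pp\{\sign(\eps_i-c)=\varsigma\}},\qquad
\tilde u=\frac{u}{2(1-\tau)}\ \text{ if }u>0,\quad \tilde u=\frac{|u|}{2\tau}\ \text{ if }u<0 .
\end{equation}
For $|c|\le\lambda_1$ and $|u|\le t_i$ this equals $\theta_\varsigma f_i(0)+O(\lambda)$, where $\theta_1=1/(2-2\tau)$ and $\theta_{-1}=1/(2\tau)$. Both exceed $1/2$, and $(1-\tau)\theta_1+\tau\theta_{-1}=1$. Let $\sigma_i=\sign\eps_i$, and consider five product laws:
\begin{itemize}
\item $\mu^{(1)}$ has unit masses at zero for $i\in\hat N$, and factors $\nu_i(\hat c_i,\hat s_i)$ elsewhere;
\item $\mu^{(2)}$ has unit masses at zero for $i\in\hat N$, and factors $\nu_i(0,\sigma_i)$ elsewhere;
\item $\mu^{(3)}=\otimes_i\nu_i(0,\sigma_i)$;
\item $\mu^{(4)}$ is the law of $(w_i|\eps_i|)_i$, and $\mu^{(5)}$ is the law of $\eps$.
\end{itemize}
On $\mathcal E$ they are all localized, by (\ref{loc}), and their continuous factors are balanced. We compare them in turn.

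\emph{Step 1.} By Lemma \ref{L1}(c), $\mu^{(1)}$ is the law of $\eps^*$ given $\mathcal G$, and on $\mathcal E$ Lemma \ref{L5} applies conditionally to $a_i=|\hat\eps_i|$. Moreover, $\E^*\phi(s^*)-\Psi(|\hat\eps|)$ is nonnegative with conditional mean at most $\eta(\mu^{(1)})$. Hence
\[
\E\big[\I_{\mathcal E}|\E^*\phi(s^*)-\mu^{(1)}\Phi|\big]\le C\sqrt{L\lambda}+n^{-2}.
\]

\emph{Step 2.} On $\mathcal E$, $\hat s_i\ne\sigma_i$ implies $|\eps_i|\le\lambda_1$. So Lemma \ref{L4} applies to $\mu^{(1)}$ and $\mu^{(2)}$, with $I=\hat N^c$ and $d_i\le Ct_i(\lambda+\I\{|\eps_i|\le\lambda_1\})$. By Jensen's inequality,
\[
\E\big[\I_{\mathcal E}|\mu^{(1)}\Phi-\mu^{(2)}\Phi|\big]\le C\Big(L\lambda\sum_it_i^2\Big)^{1/2}\le CL\sqrt{p\lambda}.
\]

\emph{Step 3.} Apply Lemma \ref{L3} to $\mu^{(3)}$, with $I=\{i:x_i\ne0\}$ and $y^0=0$. This is allowed because, by Lemma \ref{L1}(b), $b$ has a density under $\mu^{(3)}$. The $\gamma_J$ depend only on $\sigma$, and fixing the coordinates in $\hat N$ produces $\mu^{(2)}$. On $\mathcal E$, every $i\in\hat N$ has $|\eps_i|\le\lambda_1$. Therefore $\Pp(\mathcal E,\,J\subset\hat N\mid\sigma)\le\theta^{|J|}$ with $\theta=C\lambda$. Since $|\hat N|=p$, the Cauchy--Schwarz inequality gives
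\[
\E\Big[\I_{\mathcal E}\sum_{\emptyset\ne J\subset\hat N}\gamma_J\ \Big|\ \sigma\Big]
\le\Big(\sum_J\frac{\theta^{|J|}\gamma_J^2}{(\theta D)^{|J|}}\Big)^{1/2}\big\{(1+\theta D)^p-1\big\}^{1/2}.
\]
This is at most $C\sqrt{p\theta D}$ if $p\theta D\le1$. The following bound is trivial otherwise, so in both cases
\[
\E\big[\I_{\mathcal E}|\mu^{(2)}\Phi-\mu^{(3)}\Phi|\big]\le C\sqrt{pL\lambda}+n^{-2}.
\]

\emph{Step 4.} We have $\mu^{(3)}\Phi=\E[\Psi(|\eps|)\mid\sigma]$ and $\mu^{(4)}\Phi=\E\Psi(|\eps|)$. By Lemma \ref{L5}, $\E|\mu^{(3)}\Phi-\mu^{(4)}\Phi|\le C\sqrt{L\lambda}$.

\emph{Step 5.} The factors of $\mu^{(4)}$ and $\mu^{(5)}$ both have density $f_i(0)+O(\lambda)$ on $[-t_i,t_i]$. Lemma \ref{L4} with $d_i\le Ct_i\lambda$ gives $|\mu^{(4)}\Phi-\mu^{(5)}\Phi|\le C\sqrt pL\lambda$. Finally, $|\mu^{(5)}\Phi-P^0\phi|\le n^{-2}$.

Adding these bounds and $\Pp(\mathcal E^c)$ proves (\ref{single}). It remains to pass from one function $\phi$ to a distribution function.

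\begin{lemma}\label{L6}
Let $P^*$ be a random law on $\{-1,0,1\}^n$ with $\E|P^*\phi-P^0\phi|\le\epsilon$ for every $\phi$ with values in $[0,1]$. Then, for every $S$ and integer $k\ge1$,
\[
\E\sup_u|P^*(S\le u)-P^0(S\le u)|\le2k\epsilon+2^{-k}.
\]
\end{lemma}

\begin{proof}
Let $V(s,\vartheta)=P^0\{S>S(s)\}+\vartheta P^0\{S=S(s)\}$, which is uniform when $s$ has law $P^0$. For $A\subset[0,1]$ put $\Theta(A)=P^*(V\in A)-P^0(V\in A)$, with $\vartheta$ integrated out. Then $\E|\Theta(A)|\le\epsilon$ and $\Theta([0,1])=0$.

Let $\mathcal A_j$ be the partition of $[0,1]$ into $2^j$ equal intervals closed on the left, and attach independent symmetric signs $\varsigma_A$ to them. By Jensen's inequality,
\[
\max_{A\in\mathcal A_j}|\Theta(A)|\le\E_\varsigma\Big|\sum_A\varsigma_A\Theta(A)\Big|=2\,\E_\varsigma\Big|\Theta\Big(\bigcup_{\varsigma_A=1}A\Big)\Big| ,
\]
so the maximum has expectation at most $2\epsilon$. For $v=P^0(S>u)$ we have $\{V<v\}\subset\{S>u\}\subset\{V\le v\}$. Each interval $[0,l2^{-k})$ with $l<2^k$ is a disjoint union of at most one member of each $\mathcal A_j$, $j\le k$. The supremum is thus at most $2^{-k}+\sum_{j\le k}\max_{A\in\mathcal A_j}|\Theta(A)|$.
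\end{proof}

The first claim of the theorem follows from (\ref{single}) and Lemma \ref{L6} with $k=\lceil\log_2n\rceil$. If $m=0$, then $\pi^0$ is uniform, so $|\Pp(\pi^*\le\alpha)-\alpha|\le u+\E\Delta(S)/u$ for every $u>0$. Optimizing over $u$ gives the second claim. \qed

\subsection{Proof of Theorem \ref{T2}}\label{pT2}

We first record bounds that hold under both $H_0$ and $H_{1n}$. For a linear model we may formally take $\bar\beta=\beta_0$, as the residuals do not depend on it. Write $\delta_i=\delta(Z_i)$. Equation (\ref{work}) holds with $b_0=\beta_0-\bar\beta$ and
\[
m_i=r_n\delta_i+\ell_i,\qquad|\ell_i|\le B(Z_i)\|\bar\beta-\beta_0\|^2,\qquad\|\ell\|_n=O_\Pp(\log n/n+r_n^2).
\]
We have $n^{-1}\sum_i\|x_i-\dot g(Z_i;\beta_0)\|^2=o_\Pp(1)$. By Chebyshev's inequality, Assumption \ref{A2} therefore holds with constant $2C_0$ with probability tending to one. The fourth moments give $M=O_\Pp(n^{1/4})$ and $\max_i|\delta_i|=O_\Pp(n^{1/4})$. Also $\max_i|\ell_i|\le\sqrt n\|\ell\|_n$. Hence
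\begin{equation}\label{lam}
\lambda=O_\Pp\big(n^{-1/4}\sqrt{\log n}+n^{1/4}r_n+n^{1/2}r_n^2\big).
\end{equation}

Under $H_0$, Theorem \ref{T1} now gives $\Delta(S_n)=o_\Pp(1)$. Since $\|m\|_n=o_\Pp(R_0)$, (\ref{locm}) shows that the conditional law of $\eps+m$ is localized with probability tending to one. Compare it with that of $\eps$ by Lemma \ref{L4}, where $d_i\le C(t_i\lambda+|m_i|)$. This gives
\[
\sup_\phi\big|\E[\phi(\hat s)\mid\mathcal Z]-P^0\phi\big|\le C\big(\sqrt pL\lambda+\sqrt{nL}\,\|m\|_n\big)+2n^{-2}=o_\Pp(1).
\]
So $\pi^0$, and hence $\pi^*$, converges in law to the uniform distribution. The convergence of distribution functions is uniform because the limit is continuous. \qed

\subsection{Proof of Theorem \ref{T3}}\label{pT3}

Part (i) follows from (\ref{lam}) and Theorem \ref{T1}. In part (ii) we have $nr_n^2\to\infty$, so $\|\ell\|_n=o_\Pp(r_n)$. Write $\psi_k(z,\tilde z)=\langle\varphi_k(z),\varphi_k(\tilde z)\rangle$ in a separable Hilbert space, with $\|\varphi_k\|\le1$. Then $Q_k$ is a seminorm and
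\begin{equation}\label{semi}
Q_k(u)=n^{-1/2}\Big\|\sum_iu_i\varphi_k(Z_i)\Big\|\le n^{-1/2}\sum_i|u_i| .
\end{equation}

\emph{i) The estimator satisfies $\hat b=o_\Pp(r_n)$.} By Assumption \ref{A1},
\[
F_i(u-m_i)-\tau=f_i(0)(u-r_n\delta_i)+O(|\ell_i|+u^2+r_n^2\delta_i^2).
\]
The orthogonality condition on $\delta$ gives $n^{-1}\sum_if_i(0)\delta_ix_i=o_\Pp(1)$. Fix $a>0$. Uniformly over $\|c\|=ar_n$, the conditional law of $\eps+m$ thus satisfies
\[
\Lambda(c)=\tfrac12\sum_if_i(0)(x_i'c)^2+o_\Pp(nr_n^2)\ge nr_n^2\{a^2/C-o_\Pp(1)\}.
\]
Since $\sqrt n\,r_n=o(nr_n^2)$, Lemma \ref{L2} applies for any fixed $z$ with probability tending to one.

\emph{ii) The statistic diverges.} Let $U_i^0=\I\{\eps_i+r_n\delta_i\le0\}-\tau$. When $\|\hat b\|\le ar_n$, $U_i\ne U_i^0$ implies $|\eps_i+r_n\delta_i|\le|\ell_i|+ar_n\|x_i\|$. The densities are bounded and $a$ is arbitrary, so there are $o_\Pp(nr_n)$ such indices. The vectors $U_i^0\varphi_{k_n}(Z_i)$ are i.i.d.\ and bounded by one, and their mean has norm $r_n\mathcal I_{k_n}^{1/2}+O(r_n^2)$. By (\ref{semi}),
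\[
Q_{k_n}(U)\ge\sqrt n\,r_n\{\mathcal I_{k_n}^{1/2}-o_\Pp(1)\}.
\]
Hence $\bar T_n\to\infty$ in probability.

\emph{iii) The bootstrap estimator satisfies $b(\eps^*)=O_\Pp(n^{-1/2})$.} Condition on $\mathcal Z$ and $\mathcal G$. By Lemma \ref{L1}(c) and (\ref{dens}), for $i\notin\hat N$ the density of $\eps_i^*$ at $u$ is at least $f_i(0)/2-C|\hat c_i|-C|u|$. For this conditional law,
\[
\Lambda(c)\ge\sum_{i\notin\hat N}(x_i'c)^2\{f_i(0)/4-C|\hat c_i|-CM\|c\|\}.
\]
We have $\|\hat c\|_n=o_\Pp(1)$, $n^{-1}\sum_i\|x_i\|^4=O_\Pp(1)$ and $M=O_\Pp(n^{1/4})$. So $\Lambda(c)\ge a^2\{1/C-o_\Pp(1)\}$ uniformly over $\|c\|=a/\sqrt n$. Lemma \ref{L2} with large $a$ gives the claim.

\emph{iv) The bootstrap statistic is bounded.} Let $U_i^w=\I\{w_i<0\}-\tau$ and $U_i^*=\I\{s_i^*\le0\}-\tau$. When $\|b(\eps^*)\|\le4\kappa a/\sqrt n$, the number of indices with $U_i^*\ne U_i^w$ is at most
\[
\sup_{c\in\R^p}\#\big\{i:|\tilde Y_i-x_i'c|\le a\|x_i\|/\sqrt n\big\}.
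\]
Given $\bar\beta$, the vectors $(\tilde Y_i,x_i,\|x_i\|)$ are i.i.d. Each event above is an intersection of two half-spaces of $\R^{p+2}$ and has probability at most $Ca/\sqrt n$. Over a class of bounded VC dimension, the largest deviation of the counts from their means has expectation of order $\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). The supremum is therefore $O_\Pp(\sqrt n)$, and (\ref{semi}) gives $\max_kQ_k(U^*-U^w)=O_\Pp(1)$.

Given $\mathcal Z$, we have $\E Q_k(U^w)\le1/2$, and bounded differences give $\Pp\{Q_k(U^w)\ge1/2+u\}\le e^{-2u^2}$. Take $u=a\sqrt{\log(k+1)}$ with large $a$ and sum over $k$. It follows that the bootstrap statistic satisfies $\bar T_n^*=O_\Pp(1)$. Finally, $\E\pi^*\le\Pp(\bar T_n^*\ge\bar T_n)\to0$. \qed

\subsection{Proof of Theorem \ref{T4}}

We keep the notation of Section \ref{pT1}. By scale invariance, we may multiply the bootstrap errors by $\varpi=\omega/\{\tau(1-\tau)\}$. The condition on $\omega$ ensures that $\lambda$ and $\omega$ are small and that $t\le\kappa\varpi$. Let $\zeta_i=\I\{0<\rho_\tau(\hat\eps_i)\le\omega\}$. Given the data, the errors have a product law $\mu_\zeta$. Its $i$th factor is balanced, gives mass $\tau$ to $(-\infty,0)$, and has density $\zeta_i/\varpi$ on $[-t_i,t_i]$.

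Condition on $\mathcal G$ and work on $\mathcal E$. By Lemma \ref{L1}(c) the $\zeta_i$ are independent. They vanish on $\hat N$, and for either sign $\hat s_i\ne0$,
\[
\Pp(\zeta_i=1\mid\mathcal G)=\varpi\{f_i(0)+O(\omega)\}.
\]
So the law $\hat\mu$ of $\eps^*$ given $\mathcal G$ is localized, by (\ref{loc}). Compare it with the law of $\eps$ by Lemma \ref{L4}, where $d_i\le Ct_i\omega$ for $i\notin\hat N$ and $d_i\le Ct$ for $i\in\hat N$. This gives $|\hat\mu\Phi-\mu^{(5)}\Phi|\le C\sqrt pL\omega$.

Switching $\zeta_i$ changes $\mu_\zeta\Phi$ by an amount that does not depend on $\zeta_i$ in absolute value, and is at most $(4t/\varpi)\Inf_i(\mu_\zeta)$. By the Efron--Stein inequality, (\ref{inf}) and $\E[\eta(\mu_\zeta)\mid\mathcal G]\le n^{-2}$,
\[
\operatorname{Var}(\mu_\zeta\Phi\mid\mathcal G)\le C\omega\Big(\frac t\varpi\Big)^2\E\Big[\sum_i\Inf_i^2(\mu_\zeta)\ \Big|\ \mathcal G\Big]\le\frac{CM^2L^2}{n\omega}.
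\]
Removing the factor $\chi$ costs at most $2n^{-2}$. Lemma \ref{L6}, applied conditionally, now gives $\E[\Delta(S)\mid\mathcal G]\le C\epsilon_n$ on $\mathcal E$. This proves the first claim.

If $m=0$, then $\pi^0$ is uniform and is a function of $(\hat s,\vartheta)$. The events $\pi^*\le\alpha$ and $\pi^0\le\alpha$ can differ only if $\Delta(S)\ge|\pi^0-\alpha|$. By the conditional Markov inequality, this has probability at most
\[
n^{-2}+\int_0^1\min\Big(1,\frac{C\epsilon_n}{|u-\alpha|}\Big)du=O(\epsilon_n\log n),
\]
where we used $\epsilon_n\ge1/(Cn)$. \qed

\subsection{Proof of Theorem \ref{T5}}

Let $n=2k+1$, and let $\hat\imath$ be the index of the sample median, which is the position of the zero in $\hat s$. For $J\subset\{1,\dots,n\}$, let $S_J$ be the indicator that a zero sign occurs in $J$. Let $f^0$ be the uniform density on $[-1,1]$.

(i) Let all errors have density $f^0$, so that $\hat\imath$ is uniform. Let $p_i^*$ be the bootstrap probability that observation $i$ is the median. Here $w_i=\pm1$. With $d=|\sum_iw_i|$, the bootstrap median is the observation with the $(d+1)/2$-th smallest $|\hat\eps_i|$ among those whose weight has the majority sign.

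We have $\Pp(d\le2\sqrt n)\ge3/4$. With probability tending to one, each sign occurs at least $\sqrt n+1$ times among the $\lceil4\sqrt n\rceil$ smallest $|\hat\eps_i|$. These indices therefore carry $p^*$-mass at least $1/2$, so $\sum_i(p_i^*-1/n)^2\ge1/(C\sqrt n)$. For $J$ chosen uniformly at random, Khintchine's inequality gives
\[
\E_J\Delta(S_J)=\E_J\Big|\sum_i\big(\I\{i\in J\}-\tfrac12\big)\big(p_i^*-\tfrac1n\big)\Big|\ge n^{-1/4}/C .
\]
After averaging over the data, some fixed $J$ satisfies the claim.

(ii) We first show that, for laws in $\mathcal F$ with all $f_i(0)\ge1/2$,
\begin{equation}\label{med}
\sum_i\Big|\Pp(\hat\imath=i)-\frac{f_i(0)}{\sum_jf_j(0)}\Big|=O(t),\qquad t=O(\sqrt{\log n/n}).
\end{equation}
Let $N_i(u)$ count the errors below $u$ other than $\eps_i$, and let $N_{ij}(u)$ omit $\eps_j$ as well. Then
\[
\Pp(\hat\imath=i,\,|\hat b|\le t)=\int_{-t}^tf_i(u)\,\Pp\{N_i(u)=k\}\,du,
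\]
\[
\Pp\{N_i(u)=k\}=F_j(u)\,\Pp\{N_{ij}(u)=k-1\}+\{1-F_j(u)\}\,\Pp\{N_{ij}(u)=k\}.
\]
On $[-t,t]$ we have $F_j(u)=1/2+O(t)$ and $f_i(u)=f_i(0)\{1+O(t)\}$. So the numbers $\Pp(\hat\imath=i,|\hat b|\le t)/f_i(0)$ agree for any two indices up to a factor $1+O(t)$. As $\Pp(|\hat b|>t)\le n^{-2}$, (\ref{med}) follows.

For $0<v\le1$ define
\[
f^v(u)=f^0(u)+\frac v8\Big(\cos\frac{\pi u}v+\cos\frac{2\pi u}v\Big)\I\{|u|\le v\}.
\]
This density satisfies Assumption \ref{A1}, has $f^v(0)=1/2+v/4$, and has chi-square divergence at most $v^3/4$ from $f^0$. Take $v=n^{-1/3}$. Compare the model in which all errors have density $f^0$ with the one in which the first $k$ have density $f^v$. Their total variation distance is at most $\frac12(e^{1/8}-1)^{1/2}<1/2$. By (\ref{med}), their values of $\Pp(\hat\imath\le k)$ differ by $\{1/8+o(1)\}v$. Le Cam's two-point bound gives the claim for $S=S_{\{1,\dots,k\}}$.

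(iii) Let each $f_i$ independently equal $f^0$ or $f^1$, with probability $1/2$ each. By (\ref{med}) and the law of large numbers,
\[
\E\sum_i\Big|\Pp(\hat\imath=i\mid f_1,\dots,f_n)-\frac{8f_i(0)}{5n}\Big|\to0 .
\]
Since $1/2\le f^1/f^0\le3/2$ on $[-1,1]$, both values of $f_i$ have posterior probability at least $1/3$. The two values of $8f_i(0)/(5n)$ differ by $2/(5n)$, so any estimator of this quantity has mean absolute error at least $2/(15n)$. Summing over $i$, any estimator of the law of $\hat\imath$, and hence of $P^0$, has Bayes risk at least $1/15-o(1)$ in total variation. \qed

\end{document}
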